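\documentclass[11pt,a4paper,oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Jac}{Jac}
\DeclareMathOperator{\Var}{Var}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Hyp}{\mathbb H^3}

\title[Brownian similarity transformations]{Brownian similarity transformations and the Hopf--Lax formula on hyperbolic space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The non-compact Jacobi process of Auer, Demni and Gilliers describes the squared singular values of an orthogonal projection conjugated by Brownian motion $G$ on $GL(N,\C)$. We replace the projection by an arbitrary matrix $A$. We prove that the regularized log-determinant of $G^{-1}AG-z$, seen as a function on hyperbolic three-space, satisfies a stochastic Hamilton--Jacobi equation and is approximated by the Hopf--Lax formula. The error bounds depend on $N$ and on time, but not on $A$, $z$ or the regularization scale. At fixed time, the fluctuations are asymptotically Gaussian with an explicit variance. We then conjugate a bounded operator by a freely independent free multiplicative Brownian motion. The same characteristics now move discs of the Riemann sphere and give the exact norm and pseudospectra, together with their large-time asymptotics.
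\end{abstract}

\keywords{Brownian motion on the general linear group; singular values; Hamilton--Jacobi equation; hyperbolic space; pseudospectrum; free non-compact Jacobi process.}
\maketitle

\section{Introduction}

\subsection{The non-compact Jacobi process and oblique projections}
Let $\mathcal Z$ be an $N\times N$ matrix of independent complex Brownian motions of variance $t/N$, and let $G$ solve $dG=G\,d\mathcal Z$ with $G(0)=I_N$. Put $H=GG^\star$ and $\mathcal N=(\mathcal Z+\mathcal Z^\star)/\sqrt2$. Then, for any matrix $B$,
\begin{equation}\label{SDE}
dH=\sqrt2\,G\,d\mathcal N\,G^\star+H\,dt,\qquad d\mathcal N\,B\,d\mathcal N=\frac{\tr B}{N}\,I_N\,dt .
\end{equation}
Auer, Demni and Gilliers \cite{ADG} consider the product $J$ of the $n\times n$ upper-left corners of $H$ and $H^{-1}$. They show that its eigenvalues form a non-compact Jacobi particle system. For its large-size limit, they obtain differential equations for the moments, and they identify the law when $n/N\to1/2$.

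Our starting point is another reading of this model. For any matrix $A$, set
\[
X(t):=G(t)^{-1}AG(t).
\]
Then $XX^\star$ is similar to $AHA^\star H^{-1}$. When $A$ is the projection onto the first $n$ coordinates, the eigenvalues of $J$ are therefore the nonzero squared singular values of the oblique projection $X$. This suggests the following question. \emph{A Brownian change of basis preserves the eigenvalues of a matrix $A$. What does it do to its singular values and to its pseudospectrum?} A projection has two eigenvalues, so that only the angles between two eigenspaces matter. No such reduction is available for a general $A$.

\subsection{Regularized determinants of matrix diffusions}
For the additive diffusion $A+\mathcal Z(t)$, Burda, Grela, Nowak, Tarnowski and Warcho\l{} \cite{Burda} found a heat equation for the averaged regularized determinant and a Burgers equation in the limit. Driver, Hall and Kemp \cite{DHK} computed the Brown measure of the free multiplicative Brownian motion from a Hamilton--Jacobi equation for the regularized log-determinant; see also \cite{HZ,HH}. Small singular values of $AG(t)-z$ were estimated in \cite{BCKP}. These works add a noise to $A$ or multiply it on one side, and their main concern is the motion of the spectrum.

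Some general theorems apply to $X(t)$. Banna, Capitaine and C\'ebron \cite{BCC} proved that $G$ converges strongly, jointly with strongly convergent deterministic matrices. They also bound the variance of normalized linear statistics by $O(N^{-2})$, for a fixed $C^3$ test function and uniformly bounded matrices. Gaussian fluctuations of trace polynomials in $G$ were obtained in \cite{CK}. The limiting law of a self-adjoint polynomial can in principle be computed by operator-valued subordination \cite{BMS}. These results give neither a formula for the limiting norm of $X(t)$, nor estimates that are uniform in $A$ and in the spectral scale. For operators built from semicircular families, exact norm formulas are due to Lehner \cite{Lehner} and to Parmaksiz and van Handel \cite{PvH}. A variational formula for the logarithmic potential of a free additive convolution appears in \cite{CBG}.

\subsection{Our contributions}
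We treat all the shifts $X(t)-z$ at once, through
\begin{equation}\label{u-intro}
u_t(z,\eta)=\frac1N\log\det\big[(X(t)-z)(X(t)-z)^\star+\eta^2\big]-\log\eta ,
\end{equation}
and we regard $(z,\eta)\in\C\times(0,\infty)$ as a point of the hyperbolic space $\Hyp$. In this geometry $u_t$ is convex, and its drift is exactly $(1-|\nabla u_t|^2)/2$ for every $N$ (Theorem \ref{HJ}). The corresponding deterministic equation is solved by the Hopf--Lax formula
\begin{equation}\label{HL}
U_t(Z):=\frac t2+\min_{Y\in\Hyp}\Big\{u_0(Y)+\frac{d(Y,Z)^2}{2t}\Big\},\qquad U_0:=u_0,
\end{equation}
where $d$ is the hyperbolic distance. Our main estimate (Theorem \ref{Main}) is that, for all $N$, $A$, $t$ and $Z$,
\[
\E\exp\Big(\frac{N^2}{2}\,|\nabla u_t(Z)-\nabla U_t(Z)|^2\Big)\le e^{2t}.
\]
Thus \eqref{HL} predicts a smoothed count of the singular values of $X(t)-z$ below $\eta$ with an error $O(\sqrt t)$, however small $\eta$ is and however large or non-normal $A$ is. We also show that, for fixed $t$ and large $N$, the law of $N(u_t(Z)-U_t(Z))$ is close to a centered Gaussian. Its variance is $2t$ minus the log-Jacobian of the characteristic flow (Theorem \ref{CLT}).

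Next, we consider $x_t=g_t^{-1}ag_t$, where $g$ is a free multiplicative Brownian motion and $a$ is a bounded non-scalar operator, $\star$-free from $g$, in a tracial von Neumann algebra $(\mathcal A,\tau)$. Here \eqref{HL} is exact. Moreover, the characteristic flow extends from points of $\Hyp$ to discs of the Riemann sphere. This yields variational formulas for $\|x_t\|$ and, for $z$ outside the spectrum of $a$, for $\|(x_t-z)^{-1}\|$ (Theorem \ref{Discs}). We deduce that
\[
\|x_t\|^2\sim 4t\,e^{2t+1}\big(\tau(aa^\star)-|\tau(a)|^2\big),\qquad t\to\infty .
\]
For a projection of any trace in $(0,1)$, we get the upper edge and the Cauchy transform of the free non-compact Jacobi process.

Section 2 sets up the hyperbolic picture and derives the stochastic equation. Section 3 contains the finite-size estimates, and Section 4 deals with the free process. Throughout, $A$ is deterministic, $\tr$ is the unnormalized trace and $\|\cdot\|_2$ is the Hilbert--Schmidt norm.

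\section{The matrix model and its hyperbolic potential}

\subsection{The potential of a matrix}
We realize $\Hyp$ as the set of positive definite $2\times2$ matrices of determinant one, with the metric $\frac12\tr[(Y^{-1}dY)^2]$. The half-space coordinates are given by $Y=kk^\star$ with
\begin{equation}\label{frame}
k=k(z,\eta):=\eta^{-1/2}\begin{pmatrix}1&0\\-z&\eta\end{pmatrix},
\end{equation}
and the metric reads $(|dz|^2+d\eta^2)/\eta^2$. Let $\mathfrak p$ be the space of traceless Hermitian $2\times2$ matrices, with $\langle\sigma,\sigma'\rangle=\frac12\tr(\sigma\sigma')$. The Pauli matrices $\sigma_1,\sigma_2,\sigma_3$ form an orthonormal basis. Any $k\in SL(2,\C)$ identifies $\mathfrak p$ isometrically with the tangent space at $kk^\star$, in such a way that $\sigma$ is the initial velocity of the geodesic $s\mapsto ke^{s\sigma}k^\star$. We call this identification the \emph{frame} $k$.

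\begin{definition}
For $X\in\mathbb M_N(\C)$ and a Hermitian $Y\in\mathbb M_2(\C)$, let $V_X$ be the block row $(X,\ I_N)$ and put
\[
q_X(Y):=V_X(Y\otimes I_N)V_X^\star=Y_{11}XX^\star+Y_{12}X+Y_{21}X^\star+Y_{22}.
\]
The potential of $X$ is the function $u_X:=\frac1N\log\det q_X$ on $\Hyp$.
\end{definition}

By \eqref{frame}, the function \eqref{u-intro} is $u_t=u_{X(t)}$. Attaching hyperbolic geometry to an operator in this way goes back to the shell of Davis \cite{Davis}, and the convexity below is of Kempf--Ness type \cite{KN}.

Given $k\in SL(2,\C)$, let $W=V_X(k\otimes I_N)$ and $\Pi=W^\star(WW^\star)^{-1}W$. This is an orthogonal projection of rank $N$ in $\C^2\otimes\C^N$, with $N\times N$ blocks $\Pi_{ij}$. Its two partial traces give
\[
\rho:=\Big(\frac1N\tr\Pi_{ij}\Big)_{1\le i,j\le2},\qquad K:=\Pi_{11}+\Pi_{22}-I_N .
\]
Note that $\rho\ge0$, $\tr\rho=1$ and $\tr K=0$. We write $\Pi^\perp=I_{2N}-\Pi$ and $\hat\sigma=\sigma\otimes I_N$.

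\begin{lemma}\label{Calculus}
At the point $kk^\star$ and in the frame $k$,
\[
\nabla u_X=2\rho-I_2,\qquad \nabla^2u_X(\sigma,\sigma)=\frac1N\|\Pi^\perp\hat\sigma\Pi\|_2^2,\qquad \Delta u_X=2-\frac2N\tr K^2 .
\]
In particular, $u_X$ is convex, $|\nabla u_X|^2=2\tr\rho^2-1\le1$ and $0\le\Delta u_X\le2$. Along any unit speed geodesic, the third derivative of $u_X$ is bounded by one in absolute value.
\end{lemma}

\begin{proof}
Replace $W$ by $We^{sS/2}$, where $S$ is Hermitian of size $2N$. At $s=0$, the derivative of $\Pi$ is $\frac12(\Pi^\perp S\Pi+\Pi S\Pi^\perp)$, and for any Hermitian $S'$,
\begin{equation}\label{Deriv}
\frac{d}{ds}\log\det(WW^\star)=\tr(\Pi S),\qquad \frac{d}{ds}\tr(\Pi S')=\operatorname{Re}\tr(\Pi S'\Pi^\perp S).
\end{equation}
The choice $S=S'=\hat\sigma$ gives the gradient and the Hessian. Since $\sum_i\sigma_iB\sigma_i=2\tr(B)I_2-B$ for $B\in\mathbb M_2(\C)$, we have $\sum_i\hat\sigma_i\Pi\hat\sigma_i=2I_2\otimes(K+I_N)-\Pi$. Hence
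\[
N\Delta u_X=3N-\sum_i\tr(\Pi\hat\sigma_i\Pi\hat\sigma_i)=4N-2\tr[(K+I_N)^2]=2N-2\tr K^2 .
\]
Finally, if $|\sigma|=1$ then $e^{s\sigma}=\cosh s+\sigma\sinh s$. So $u_X(ke^{s\sigma}k^\star)-u_X(kk^\star)$ is an average of functions $f(s)=\log(\cosh s+c\sinh s)$ with $c\in[-1,1]$. These satisfy $|f'|\le1$ and $f''=1-f'^2$, whence $|f'''|=2|f'|(1-f'^2)\le1$.
\end{proof}

\subsection{A stochastic Hamilton--Jacobi equation}
From now on, $W,\Pi,\rho,K$ are built from $X(t)$.

\begin{theorem}\label{HJ}
For any $A\in\mathbb M_N(\C)$ and $Y\in\Hyp$,
\[
du_t(Y)=\frac12\big(1-|\nabla u_t(Y)|^2\big)dt+\frac{\sqrt2}{N}\tr(K\,d\mathcal N).
\]
The quadratic variation of the last term is $N^{-2}(2-\Delta u_t(Y))\,dt$.
\end{theorem}

\begin{proof}
Write $Y=kk^\star$. Since $V_A(k\otimes G)=GW$, the matrix $Q:=V_A(Y\otimes H)V_A^\star$ equals $GWW^\star G^\star$, and $Nu_t(Y)=\log\det Q-\log\det H$. From \eqref{SDE},
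\[
dQ=\sqrt2\,GW(I_2\otimes d\mathcal N)W^\star G^\star+Q\,dt,\qquad (I_2\otimes d\mathcal N)\Pi(I_2\otimes d\mathcal N)=\rho\otimes I_N\,dt .
\]
It\^o's formula then gives
\[
d\log\det Q=\sqrt2\tr[(K+I_N)d\mathcal N]+N(1-\tr\rho^2)dt,\qquad d\log\det H=\sqrt2\tr(d\mathcal N).
\]
Subtract these identities and use Lemma \ref{Calculus}, together with $[\tr(K\,d\mathcal N)]^2=N^{-1}\tr K^2\,dt$.
\end{proof}

\begin{remark}
The determinant $e^{Nu_t}$ therefore has the linear drift $\big(\frac{N+2}2-\frac1{2N}\Delta\big)e^{Nu_t}$. This reflects the relation between the two Casimir operators in the skew Howe duality on $\bigwedge^N(\C^2\otimes\C^N)$ \cite{Howe}, and explains why a three-dimensional space governs the problem for every $N$.
\end{remark}

\section{The Hopf--Lax formula in finite size}

\subsection{Characteristics}
Define $\Phi_t(Y):=\exp_Y(t\nabla u_A(Y))$. The next lemma is standard and uses only that $u_A$ is smooth and convex.

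\begin{lemma}\label{Char}
For every $t\ge0$, $\Phi_t$ is a diffeomorphism of $\Hyp$ and $U_t$ is smooth. With $Y_t=\Phi_t(Y)$,
\begin{gather*}
U_t(Y_t)=u_A(Y)+\frac t2\big(1+|\nabla u_A(Y)|^2\big),\qquad \nabla U_t(Y_t)=\dot Y_t,\\
\int_0^t\Delta U_s(Y_s)\,ds=\log\Jac\Phi_t(Y),
\end{gather*}
where the Jacobian refers to the hyperbolic volume.
\end{lemma}

\begin{proof}
Let $t>0$. The function $\frac12d(\cdot,Z)^2$ has gradient $-\exp_Y^{-1}Z$ at $Y$, and its Hessian dominates the metric. So the function minimized in \eqref{HL} has Hessian at least $1/t$. It has a unique critical point, which is its minimizer and depends smoothly on $(t,Z)$. The critical point equation is $Z=\Phi_t(Y)$. This proves the first assertions and the first formula. Differentiating \eqref{HL} in $Z$ gives $\nabla U_t(Z)=-t^{-1}\exp_Z^{-1}Y=\dot Y_t$. Thus $\Phi$ is the flow of the vector field $\nabla U_t$, and the last identity is Liouville's formula.
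\end{proof}

The flow is explicit. For $Y=(z,\eta)$, let $R=[(A-z)(A-z)^\star+\eta^2]^{-1}$ and
\[
\alpha=\frac{\eta^2}{N}\tr R,\qquad \beta=\frac\eta N\tr[R(A-z)],\qquad \theta=\sqrt{(1-2\alpha)^2+4|\beta|^2}.
\]
In the frame \eqref{frame} we have $\rho_{22}=\alpha$, $\rho_{21}=\beta$ and $|\nabla u_A|=\theta$. Reading the first column of $ke^{t(2\rho-I_2)}k^\star$, we find
\[
\Phi_t(z,\eta)=\Big(z-\frac{2\eta\beta\sinh(t\theta)}{\theta\,\delta_t},\ \frac{\eta}{\delta_t}\Big),\qquad \delta_t=\cosh(t\theta)+(1-2\alpha)\frac{\sinh(t\theta)}{\theta}.
\]
At this point, $\eta\partial_\eta U_t$ takes the value $-\dot\delta_t/\delta_t$.

\subsection{An estimate valid at all scales}
Following a resolvent along characteristics is a familiar route to local laws \cite{HL,vSW}. In our setting the Hessian of $u_t$ plays two roles: it damps the error, and it dominates the covariance of the noise. This is why no assumption is needed.

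\begin{theorem}\label{Main}
For any $N\ge1$, $A\in\mathbb M_N(\C)$, $t\ge0$ and $Z\in\Hyp$,
\begin{equation}\label{Grad}
\E\exp\Big(\frac{N^2}{2}|\nabla u_t(Z)-\nabla U_t(Z)|^2\Big)\le e^{2t}.
\end{equation}
Moreover,
\begin{equation}\label{Value}
-\frac{t^2}{N^2}\le\E u_t(Z)-U_t(Z)\le0,\qquad \E|u_t(Z)-U_t(Z)|\le\frac{\sqrt{2t}}{N}+\frac{t^2}{N^2}.
\end{equation}
\end{theorem}

\begin{proof}
Write $\Phi_t^{-1}(Z)=Y=k_0k_0^\star$ and let $v\in\mathfrak p$ be $\nabla u_A(Y)$ in the frame $k_0$. Put $k_s=k_0e^{sv/2}$, so that $Y_s=\Phi_s(Y)=k_sk_s^\star$. We use the deterministic frame $k_s$ at $Y_s$. In this frame $\nabla U_s(Y_s)=\dot Y_s=v$. Set
\[
w_s:=\nabla u_s(Y_s)-v,\qquad \mathcal H_s:=\nabla^2u_s(Y_s),
\]
so that $w_0=0$ and $|w_s|\le2$.

We first derive the SDE for $w$. The function $F(k,G):=u_{G^{-1}AG}(kk^\star)$ is smooth on $SL(2,\C)\times GL(N,\C)$. Let $D_i$ be the derivative along $k\mapsto ke^{r\sigma_i/2}$ at $r=0$, and let $\mathcal L$ be the generator of $G$. Theorem \ref{HJ}, whose proof does not depend on $G(0)$, says that $\mathcal LF=\frac12(1-\sum_j(D_jF)^2)$. The operators $\mathcal L$ and $D_i$ act on different variables, hence
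\[
\mathcal LD_iF=-\sum_j(D_iD_jF)(D_jF).
\]
By \eqref{Deriv}, $D_iF=N^{-1}\tr(\Pi\hat\sigma_i)$, and the matrix $(D_iD_jF)$ is symmetric and equal to the Hessian. The motion of $k_s$ adds the drift $\mathcal H_sv$. Therefore
\begin{equation}\label{OU}
dw_s=-\mathcal H_sw_s\,ds+dM_s
\end{equation}
for a $\mathfrak p$-valued local martingale $M$.

To compute $M$, note that $D_iF$ depends on $G$ only through $H$, and that $\Pi$ is the projection associated with $V_A(k\otimes G)$. So \eqref{SDE} and \eqref{Deriv}, with $S=\sqrt2\,I_2\otimes d\mathcal N$, give for $\sigma\in\mathfrak p$
\[
\langle\sigma,dM\rangle=\frac{\sqrt2}{N}\tr[(B_{11}+B_{22})\,d\mathcal N],\qquad B:=\frac12(\Pi\hat\sigma\Pi^\perp+\Pi^\perp\hat\sigma\Pi).
\]
Lemma \ref{Calculus} yields $\|B_{11}+B_{22}\|_2^2\le2\|B\|_2^2=N\langle\sigma,\mathcal H_s\sigma\rangle$. Thus the covariance matrix $C_s\,ds$ of $dM_s$ satisfies
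\begin{equation}\label{FD}
C_s\le\frac{2}{N^2}\,\mathcal H_s .
\end{equation}
By \eqref{OU} and \eqref{FD}, the drift of the bounded process $\mathcal E_s=\exp(N^2|w_s|^2/2)$ is
\[
\mathcal E_s\Big(-N^2\langle w_s,\mathcal H_sw_s\rangle+\frac{N^4}{2}\langle w_s,C_sw_s\rangle+\frac{N^2}{2}\tr C_s\Big)\le\mathcal E_s\,\Delta u_s(Y_s)\le2\mathcal E_s .
\]
Hence $e^{-2s}\mathcal E_s$ is a supermartingale, which proves \eqref{Grad}. Jensen's inequality then gives $\E|w_s|^2\le4s/N^2$.

Finally, the drift of $u_s(Y_s)$ is
\[
\tfrac12(1-|v+w_s|^2)+\langle v+w_s,v\rangle=\tfrac12(1+|v|^2)-\tfrac12|w_s|^2 .
\]
By Theorem \ref{HJ} and Lemma \ref{Char}, there is thus a martingale $\xi$ starting at zero such that
\begin{equation}\label{Decomp}
N\big(u_t(Z)-U_t(Z)\big)=\xi_t-\frac N2\int_0^t|w_s|^2ds,\qquad [\xi]_t=\int_0^t\big(2-\Delta u_s(Y_s)\big)ds\le2t .
\end{equation}
The subtracted term has mean at most $t^2/N$, and \eqref{Value} follows.
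\end{proof}

Since $\eta\partial_\eta$ is a unit vector field, \eqref{Grad} and Markov's inequality give a local law on the imaginary axis.

\begin{corollary}
Let $\mathsf s_1,\dots,\mathsf s_N$ be the singular values of $X(t)-z$. For any $A$, $z\in\C$ and $t,\eta,r>0$,
\[
\mathbb P\Big(\Big|\sum_{j=1}^N\frac{\eta^2}{\mathsf s_j^2+\eta^2}-\frac N2\big(1+\eta\partial_\eta U_t(z,\eta)\big)\Big|\ge r\Big)\le e^{2t-2r^2}.
\]
\end{corollary}

\subsection{Gaussian fluctuations}

\begin{theorem}\label{CLT}
Let $A\in\mathbb M_N(\C)$, $t>0$ and $Z=\Phi_t(Y)\in\Hyp$. Then
\[
\varsigma^2:=2t-\log\Jac\Phi_t(Y)
\]
is nonnegative. The $1$-Wasserstein distance between the law of $N(u_t(Z)-U_t(Z))$ and the centered Gaussian law of variance $\varsigma^2$ is at most $t^2N^{-1}+4t^{5/8}N^{-1/4}$.
\end{theorem}

\begin{proof}
Replacing $A$ by $A\otimes I_\ell$ does not change $u_A$, $U$ or $\Phi$. Letting $\ell\to\infty$ in \eqref{Value}, we see that $U_s$ is a pointwise limit of averages of potentials. Bounds on third finite differences pass to such limits. So the third derivative of $U_s$ along unit speed geodesics is also bounded by one.

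Let $f$ be the restriction of $u_s-U_s$ to a deterministic unit speed geodesic issued from $Y_s$. Then $|f'''|\le2$, and \eqref{Grad} gives $\E|f'|\le2\sqrt s/N$ at every point. By Taylor's formula, for any $\varepsilon>0$,
\[
\E|f''(0)|\le\frac{\E|f'(\varepsilon)-f'(0)|}{\varepsilon}+\varepsilon\le\frac{4\sqrt s}{N\varepsilon}+\varepsilon .
\]
The minimum of the right-hand side is $4s^{1/4}N^{-1/2}$. Sum over three orthogonal directions and integrate in $s$. By \eqref{Decomp} and Lemma \ref{Char},
\[
\E\big|[\xi]_t-\varsigma^2\big|\le\int_0^t\E|\Delta u_s(Y_s)-\Delta U_s(Y_s)|\,ds\le 10\,t^{5/4}N^{-1/2}.
\]
Applied to $A\otimes I_\ell$ with $\ell\to\infty$, this shows $\varsigma^2\ge0$. The Dambis--Dubins--Schwarz theorem gives $\xi_t=b([\xi]_t)$, where $b$ is a Brownian motion in a filtration for which $[\xi]_t$ is a bounded stopping time. Hence $\E|\xi_t-b(\varsigma^2)|^2=\E|[\xi]_t-\varsigma^2|$, and \eqref{Decomp} completes the proof.
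\end{proof}

\begin{remark}
Let $\theta=|\nabla u_A(Y)|$ and take an orthonormal basis whose first vector is parallel to $\nabla u_A(Y)$. The Jacobi equation gives
\[
\Jac\Phi_t(Y)=\det\Big[\diag(1,\cosh t\theta,\cosh t\theta)+\diag\Big(t,\frac{\sinh t\theta}{\theta},\frac{\sinh t\theta}{\theta}\Big)\nabla^2u_A(Y)\Big].
\]
Critical points of $u_A$ are fixed by the flow. For normal $A$, they are the conformal barycenters of the eigenvalues in the sense of Douady and Earle \cite{DE}. For instance, let $A$ be unitary with $\tr A=\tr A^2=0$. Then $(z,\eta)=(0,1)$ is critical, and the Hessian there has eigenvalues $1,\frac12,\frac12$. So, for fixed $t$ and $N\to\infty$,
\[
\log\det\big(I_N+X(t)X(t)^\star\big)-N(\log2+t/2)
\]
converges in law to a centered Gaussian of variance $2t-\log[(1+t)(1+t/2)^2]$. In particular, the order $1/N$ in \eqref{Value} cannot be improved.
\end{remark}

\section{The large-size limit of $X$}

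Let $(\mathcal A,\tau)$ be a von Neumann algebra with a faithful normal tracial state and a filtration $(\mathcal A_t)$, and let $c$ be a circular Brownian motion for this filtration. Let $dg_t=g_t\,dc_t$, $g_0=1$, and $h_t=g_tg_t^\star$. Then
\[
dh_t=\sqrt2\,g_t\,dn_t\,g_t^\star+h_t\,dt,
\]
where $n=(c+c^\star)/\sqrt2$ obeys the rule $dn\,b\,dn=\tau(b)\,dt$ of free It\^o calculus \cite{BS,Nik}. We use two known facts (\cite{Biane}; see also \cite[Section 5]{ADG}). First, $h_t$ is invertible and $h_t^{-1}$ has the same law as $h_t$. Second, $\psi_t(y):=\sum_{j\ge1}\tau(h_t^j)y^j$ satisfies, for small $m$,
\begin{equation}\label{chi}
\psi_t(\chi_t(m))=m,\qquad \chi_t(m):=\frac{m}{1+m}\,e^{-t(2m+1)} .
\end{equation}

Fix $a\in\mathcal A_0$, which is thus $\star$-free from $g$, and put $x_t=g_t^{-1}ag_t$. Suppose that matrices $A=A_N$ converge strongly to $a$, meaning that normalized traces and norms of all $\star$-polynomials converge. By \cite[Corollary 1.2]{BCC}, for fixed $t$, the triple $(A_N,G(t),G(t)^{-1})$ almost surely converges strongly to $(a,g_t,g_t^{-1})$. In that case, the results below describe the limits of the singular value distribution of $X(t)-z$ and of its extreme singular values.

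\subsection{The free characteristics}
For $x\in\mathcal A$, define $V_x=(V_1,V_2)=(x,1)$ and $q_x$ as before. We now allow indefinite $Y$, and introduce the open convex cone
\[
\mathcal C(x):=\{Y=Y^\star\in\mathbb M_2(\C):\ q_x(Y)\text{ is positive and invertible}\}.
\]
It contains $\Hyp$, and its closure is $\{Y:q_x(Y)\ge0\}$. On $\mathcal C(x)$, put
\[
u_x(Y):=\tau(\log q_x(Y)),\qquad \Gamma_x(Y):=\big(\tau(V_i^\star q_x(Y)^{-1}V_j)\big)_{1\le i,j\le2}.
\]
Then $du_x=\tr(\Gamma_x\,dY)$ and $\tr(\Gamma_xY)=1$. For $Y\in\mathcal C(a)$, define
\begin{equation}\label{Flow}
\Phi_t(Y):=Y\exp\big(t(2\Gamma_a(Y)Y-I_2)\big).
\end{equation}
This matrix is Hermitian and has the same determinant as $Y$. The proof of Lemma \ref{Calculus} applies with $\tau$ in place of $N^{-1}\tr$, and $\rho=k^\star\Gamma_ak$ at $Y=kk^\star$. So $u_a$ is convex on $\Hyp$, and \eqref{Flow} extends the flow of Section 3.

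\begin{proposition}\label{Back}
For every $t\ge0$ and $Z\in\mathcal C(x_t)$, there exists $Y\in\mathcal C(a)$ such that
\[
Z=\Phi_t(Y),\qquad \Gamma_{x_t}(Z)Z=\Gamma_a(Y)Y=:\Theta,\qquad u_{x_t}(Z)=u_a(Y)+t\tr\Theta^2 .
\]
In particular, $u_{x_t}$ is given on $\Hyp$ by \eqref{HL} with $u_0=u_a$. The laws of $|x_t-z|$, $z\in\C$, are therefore determined by those of $|a-z|$, $z\in\C$.
\end{proposition}

\begin{proof}
Let $Q_s(Y)=V_a(Y\otimes h_s)V_a^\star=g_sq_{x_s}(Y)g_s^\star$. By norm continuity, the set $\mathcal O$ of pairs $(s,Y)$ with $0\le s\le t$ and $Y\in\mathcal C(x_s)$ is relatively open. Since $\tau(\log h_s)=0$, multiplicativity of the Fuglede--Kadison determinant gives $u_{x_s}(Y)=\tau(\log Q_s(Y))$ on $\mathcal O$. Write $\Gamma=\Gamma_{x_s}(Y)$. For fixed $Y$,
\begin{equation}\label{FreeIto}
dQ_s=\sqrt2\,V_a(Y\otimes g_s\,dn_s\,g_s^\star)V_a^\star+Q_s\,ds,\qquad dQ_s\,Q_s^{-1}\,dQ_s=2Q_s(Y\Gamma Y)\,ds .
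\end{equation}
The free It\^o formula then yields $\partial_su_{x_s}(Y)=1-\tr(\Gamma Y\Gamma Y)$ on $\mathcal O$. All $Y$-derivatives of $u_{x_s}$ are jointly continuous, so we may differentiate in $Y$. Let $\Gamma'$ be the differential of $\Gamma$ in $Y$, which is symmetric for the trace form. We get
\[
\partial_s\Gamma=-2\Gamma'[Y\Gamma Y]-2\Gamma Y\Gamma,\qquad \Gamma'[Y]=-\Gamma,
\]
the second identity coming from homogeneity.

Now solve $\dot Y_s=2Y_s\Gamma Y_s-Y_s$ backwards from $Y_t=Z$, as long as $(s,Y_s)\in\mathcal O$. Along this curve $\dot\Gamma=\Gamma-2\Gamma Y_s\Gamma$, so that $\Theta=\Gamma Y_s$ is constant. Consequently
\begin{equation}\label{Curve}
Y_s=Ze^{(s-t)(2\Theta-I_2)},\qquad \frac{d}{ds}u_{x_s}(Y_s)=\tr\Theta^2 .
\end{equation}
It remains to see that the solution reaches $s=0$. Here we use a conditional expectation, as in Biane's approach to subordination \cite{Biane2}. By \eqref{FreeIto}, the drift of $R_s:=Q_s(Y_s)^{-1}$ is
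\[
-R_s\,Q_s\big(\dot Y_s+Y_s-2Y_s\Gamma Y_s\big)\,R_s=0 .
\]
Hence $R_s=\tau(R_t\,|\,\mathcal A_s)$, and $Q_s(Y_s)\ge\|R_t\|^{-1}$ throughout the interval of existence. By \eqref{Curve}, $(s,Y_s)$ has a limit at the left end of that interval, and this limit lies in $\mathcal O$. So the solution exists on $[0,t]$, and we take $Y=Y_0$.

If $Z\in\Hyp$, the curve has determinant one and stays in $\Hyp$. Then $\tr\Theta^2=\frac12(1+|\nabla u_a(Y)|^2)$, and Lemma \ref{Char} gives \eqref{HL}. Finally, the function $u_x(z,\cdot)$ and the law of $|x-z|$ determine each other.
\end{proof}

\subsection{The norm and the pseudospectra}
To a Hermitian $Y$ we attach the subset of the Riemann sphere
\[
D(Y):=\{\zeta_1/\zeta_2:\ \zeta=(\zeta_1,\zeta_2)\neq0,\ \zeta Y\zeta^\star\ge0\},
\]
which is a closed disc when $\det Y<0$. For example, with $k=k(z,r)$ as in \eqref{frame}, let
\begin{equation}\label{Yzr}
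Y[z,r]:=k\diag(-1,1)k^\star,\qquad\text{so that}\qquad q_x(Y[z,r])=\frac{r^2-(x-z)(x-z)^\star}{r}.
\end{equation}
Its disc has center $z$ and radius $r$, and $Y[z,r]\in\mathcal C(x)$ if and only if $\|x-z\|<r$.

\begin{theorem}\label{Discs}
Assume that $a$ is not a scalar, and let $t>0$. Then
\begin{equation}\label{Incl}
\mathcal C(x_t)\subset\Phi_t(\mathcal C(a))\subset\overline{\mathcal C(x_t)} .
\end{equation}
For every M\"obius map $\varphi$ whose pole is outside the spectrum of $a$,
\begin{equation}\label{Norm}
\|\varphi(x_t)\|=\inf_{Y\in\mathcal C(a)}\ \sup_{D(\Phi_t(Y))}|\varphi| .
\end{equation}
In particular, for $z$ outside the spectrum of $a$,
\[
\|(x_t-z)^{-1}\|^{-1}=\sup_{Y\in\mathcal C(a)}\operatorname{dist}\big(z,D(\Phi_t(Y))\big).
\]
\end{theorem}

\begin{proof}
The first inclusion is Proposition \ref{Back}. The second concerns every $Y\in\mathcal C(a)$, whether or not it is the end of a backward characteristic. We prove it by operator inequalities on the free product space, in the spirit of Lehner \cite{Lehner}.

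Let $\mathcal M_1$ and $\mathcal M_2$ be the von Neumann algebras generated by $a$ and by $h=h_t$. They are free, and act by left multiplication on $L^2(\mathcal M_1\vee\mathcal M_2,\tau)$. Let $e_i$ be the projection onto the closed span of $1$ and of the alternating centered words whose first letter is not in $\mathcal M_i$. Then
\begin{equation}\label{Proj}
e_1+e_2\ge1,\qquad e_ibe_i=\tau(b)e_i\quad(b\in\mathcal M_i).
\end{equation}
Fix $Y\in\mathcal C(a)$ and write $V=V_a$, $\Gamma=\Gamma_a(Y)$, $Z=\Phi_t(Y)$. We must show that $V(Z\otimes h)V^\star\ge0$. As $a$ is not a scalar, $\Gamma$ is positive definite. The matrix $L=\Gamma^{1/2}Y\Gamma^{1/2}$ has trace one, and
\begin{equation}\label{L}
\Gamma^{1/2}Z\Gamma^{1/2}=Le^{t(2L-I_2)} .
\end{equation}
If $L\ge0$ then $Z\ge0$ and we are done. Otherwise $L$ has eigenvalues $-m$ and $1+m$ with $m>0$.

\emph{An inequality for $a$.} By \eqref{Proj}, the operator $T=q_a(Y)^{-1/2}V(\Gamma^{-1/2}\otimes e_1)$ satisfies $T^\star T=I_2\otimes e_1$. So $TT^\star\le1$, that is,
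\begin{equation}\label{Ineq1}
V(Y\otimes1)V^\star\ge V(\Gamma^{-1}\otimes e_1)V^\star .
\end{equation}

\emph{An inequality for $h$.} We claim that
\begin{equation}\label{Scalar}
b_\lambda:=1-\lambda+\lambda e^{t(2\lambda-1)}h\ \ge\ e_2,\qquad \lambda\in\{-m,\,1+m\}.
\end{equation}
Let $m_*>0$ solve $2tm_*(m_*+1)=1$. Then $\chi_t'$ is positive on $[0,m_*)$ and negative on $(m_*,\infty)$. By \eqref{chi}, $\psi_t$ continues analytically along $[0,\chi_t(m_*))$. Its coefficients are positive, so Pringsheim's theorem shows that its radius of convergence $1/\|h\|$ is at least $\chi_t(m_*)$. For $m\ne m_*$, the number $y=\chi_t(m)$ thus satisfies
\[
y\|h\|=y\|h^{-1}\|<1,\qquad \psi_t(y)\le m .
\]
It follows that $b_{-m}=(1+m)(1-yh)$ and $b_{1+m}=(m/y)(h-y)$ are positive and invertible, with
\[
\tau(b_{-m}^{-1})=\frac{1+\psi_t(y)}{1+m}\le1,\qquad \tau(b_{1+m}^{-1})=\frac{\psi_t(y)}{m}\le1 .
\]
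By \eqref{Proj}, $\|b_\lambda^{-1/2}e_2\|^2=\tau(b_\lambda^{-1})\le1$, which is \eqref{Scalar}. The case $m=m_*$ follows by continuity.

Diagonalizing $L$ and using \eqref{L}, we can rewrite \eqref{Scalar} as
\[
(\Gamma^{-1}-Y)\otimes1+Z\otimes h\ge\Gamma^{-1}\otimes e_2 .
\]
Together with \eqref{Ineq1} and \eqref{Proj}, this gives
\[
V(Z\otimes h)V^\star\ge V\big(\Gamma^{-1}\otimes(e_1+e_2-1)\big)V^\star\ge0,
\]
and \eqref{Incl} is proved.

Now write $\varphi=\ell_1/\ell_2$ with $\ell_1,\ell_2$ affine. For $r>0$, let $Z_r$ be the Hermitian matrix defined by the identity
\[
q_x(Z_r)=r^2\ell_2(x)\ell_2(x)^\star-\ell_1(x)\ell_1(x)^\star .
\]
Then $D(Z_r)=\{|\varphi|\le r\}$, and $q_{x_t}(Z_r)$ is congruent to $r^2-\varphi(x_t)\varphi(x_t)^\star$ through the invertible operator $\ell_2(x_t)$. If $r>\|\varphi(x_t)\|$, then $Z_r\in\Phi_t(\mathcal C(a))$ by \eqref{Incl}. So the infimum in \eqref{Norm} is at most $\|\varphi(x_t)\|$.

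Conversely, suppose that $Z=\Phi_t(Y)$ and $D(Z)\subset D(Z_r)$. The S-lemma \cite{PT} states that if a real quadratic form $f_1$ takes a positive value, and another one $f_2$ is nonnegative wherever $f_1$ is, then $f_2\ge\gamma f_1$ for some $\gamma\ge0$. By \eqref{L}, $Z$ has a positive eigenvalue, hence $Z_r\ge\gamma Z$. Therefore $q_{x_t}(Z_r)\ge\gamma q_{x_t}(Z)\ge0$, and $\|\varphi(x_t)\|\le r$.
\end{proof}

For large times, the norm depends on $a$ only through $\Var(a):=\tau(aa^\star)-|\tau(a)|^2$, to leading order.

\begin{corollary}
Assume that $a$ is not a scalar, and fix $z$ outside its spectrum. As $t\to\infty$,
\[
\|x_t\|^2\sim4t\,e^{2t+1}\Var(a),\qquad \|(x_t-z)^{-1}\|^2\sim4t\,e^{2t+1}\Var\big((a-z)^{-1}\big).
\]
\end{corollary}

\begin{proof}
The second statement is the first one applied to $(a-z)^{-1}$. For the lower bound in the first, let $r'>\|x_t\|$ and write $Y[0,r']=\Phi_t(Y)$ with $Y\in\mathcal C(a)$. Then $\det Y=-1$ and, in the notation of the previous proof, $\det\Gamma=m(m+1)$. By \eqref{L}, $\Phi_t(Y)\ge e^{-t(2m+1)}Y$. Comparing upper-left entries, we get $Y_{11}<0$, so $Y=Y[z_0,r]$ for some $z_0$ and $r$, and $r'\ge re^{t(2m+1)}$. Since $q_a(Y)\le r$, we have $\Gamma\ge r^{-1}(\tau(V_i^\star V_j))_{i,j}$, whence $m(m+1)\ge\Var(a)/r^2$. Using $1+m\le e^m$, we obtain for $t>1/4$
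\[
\|x_t\|^2\ge\Var(a)\inf_{m>0}\frac{e^{2t(2m+1)}}{m(m+1)}\ge(4t-1)\,e^{2t+1}\Var(a).
\]

For the upper bound, let $r>2\|a\|$ and $R_\zeta=[r^2-(a-\zeta)(a-\zeta)^\star]^{-1}$. The map $\zeta\mapsto\tau(R_\zeta a)/\tau(R_\zeta)$ sends the disc $|\zeta|\le\|a\|$ continuously into itself, so it has a fixed point $z_0$. For $Y=Y[z_0,r]$ and $k=k(z_0,r)$, this means that
\[
k^\star\Gamma_a(Y)k=\diag(m,1+m),\qquad m=\tau[(a-z_0)^\star R_{z_0}(a-z_0)].
\]
Hence $\Phi_t(Y)=Y[z_0,re^{t(2m+1)}]$, and \eqref{Incl} gives $\|x_t-z_0\|\le re^{t(2m+1)}$. As $r\to\infty$, we have $z_0=\tau(a)+O(r^{-2})$ and $m=\Var(a)r^{-2}+O(r^{-4})$. The choice $r^2=4t\Var(a)$ finishes the proof.
\end{proof}

\subsection{Back to the free non-compact Jacobi process}
Let $a=P$ be an orthogonal projection of trace $\kappa$. Denote by $h_{ij}$ the blocks of $h_t$ with respect to $P$ and $1-P$, and let $S=h_{11}-h_{12}h_{22}^{-1}h_{21}$. As shown in \cite{ADG}, the free non-compact Jacobi process $j_t=Ph_tPh_t^{-1}P$ equals $h_{11}S^{-1}$. Its spectral distribution $\mu_t$ is that of $S^{-1/2}h_{11}S^{-1/2}$ in $(P\mathcal AP,\tau/\kappa)$.

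\begin{proposition}
Let $0<\kappa<1$ and $t>0$, and set
\[
\Lambda_t(\theta):=\frac{\theta^2-(1-2\kappa)^2}{\theta^2-1}\Big(\cosh t\theta+\frac{\sinh t\theta}{\theta}\Big)^2,\qquad\theta>1 .
\]
The largest point of the spectrum of $j_t$ is $\lambda_+=\min_{\theta>1}\Lambda_t(\theta)$. The law $\mu_t$ is determined by the following identity, valid for all $\theta>1$ close enough to one:
\begin{equation}\label{Cauchy}
\int\frac{\lambda-1}{\Lambda_t(\theta)-\lambda}\,\mu_t(d\lambda)=\frac{(\theta^2-1)\sinh t\theta}{2\kappa\,(\theta\cosh t\theta+\sinh t\theta)} .
\end{equation}
\end{proposition}

\begin{proof}
We have $(P,1)=(P,1-P)T$ with $T=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$. After the substitution $Y\mapsto TYT^\star$, Proposition \ref{Back} and \eqref{Incl} hold with $V=(P,1-P)$ in place of $V_a$. Then
\[
\mathcal C(a)=\{Y:Y_{11},Y_{22}>0\},\qquad \Gamma_a(Y)=\diag\big(\kappa/Y_{11},(1-\kappa)/Y_{22}\big).
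\]
Take $Y\in\mathcal C(a)$ with $\det Y=-1$, and put $p=Y_{11}Y_{22}$. The eigenvalues of $2\Gamma_aY-I_2$ are $\pm\theta$, where $\theta^2=1+4\kappa(1-\kappa)/p$, and every $\theta>1$ occurs. Let $b=\sinh(t\theta)/\theta$ and $\omega=\cosh(t\theta)+b$. The matrix $Z=\Phi_t(Y)=\cosh(t\theta)Y+b(2Y\Gamma_aY-Y)$ satisfies
\begin{equation}\label{Entries}
Z_{12}=\omega Y_{12},\qquad Y_{11}Z_{22}=\omega p+2\kappa b,\qquad Y_{22}Z_{11}=\omega p+2(1-\kappa)b .
\end{equation}
In particular $Z_{11},Z_{22}>0$ and $|Z_{12}|^2=\omega^2(1+p)=\Lambda_t(\theta)$.

On the other hand, consider any Hermitian $Z$ with positive diagonal and determinant $-1$, and let $\Lambda=|Z_{12}|^2=1+Z_{11}Z_{22}$. The operator $V(Z\otimes h_t)V^\star$ has blocks $Z_{ij}h_{ij}$, and the Schur complement of its lower-right block is $(\Lambda S-h_{11})/Z_{22}$. So $Z\in\mathcal C(x_t)$ if and only if $\Lambda>\lambda_+$, and $Z\in\overline{\mathcal C(x_t)}$ if and only if $\Lambda\ge\lambda_+$. The formula for $\lambda_+$ now follows from \eqref{Incl}, the minimum being attained because $\Lambda_t$ tends to infinity at both ends of $(1,\infty)$.

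Let $\Lambda>\lambda_+$ and take $Y$ from Proposition \ref{Back}. We compute the upper-left entry of $\Gamma_{x_t}(Z)$, first from the Schur complement and then from $\Gamma_{x_t}(Z)=\Gamma_a(Y)YZ^{-1}$:
\[
\kappa Z_{22}\int\frac{\lambda}{\Lambda-\lambda}\,\mu_t(d\lambda)=-\kappa Z_{22}+\kappa\frac{Y_{12}Z_{21}}{Y_{11}} .
\]
By \eqref{Entries}, $\int(\Lambda-\lambda)^{-1}\mu_t(d\lambda)=[\omega(\omega p+2\kappa b)]^{-1}$. Multiplying by $\Lambda-1=Z_{11}Z_{22}$ and subtracting one gives $2(1-\kappa)b/(\omega p)$. This is \eqref{Cauchy} for some solution $\theta>1$ of $\Lambda_t(\theta)=\Lambda$. As $\Lambda\to\infty$, the left-hand side of \eqref{Cauchy} tends to zero, which forces $\theta\to1$. Since $\Lambda_t$ has a simple pole at one, it is injective near that point, and \eqref{Cauchy} holds for all $\theta>1$ close to one.
\end{proof}

\begin{remark}
For $\kappa=1/2$, one has $\Lambda_t(2m+1)=(y+y^{-1}+2)/4$ with $y=\chi_{2t}(m)$. This agrees with the description in \cite{ADG} of $\mu_t$ as an image of the law of $h_{2t}$.
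\end{remark}

\end{document}
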